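# Adaptation along a search curve: a square-root law for reversible parameter changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-dominating adaptation algorithm of Tyukin and van Leeuwen moves its estimate forward along a fixed curve until the error is small. They asked how the curve should be fitted to the statistics of a slowly changing parameter. We measure the cost by the length travelled per change, when each successive value in $[0,1]^d$, $d\ge2$, must be found to accuracy $\varepsilon$ in every coordinate. Suppose the values form a stationary ergodic reversible Markov chain with density $\rho$ and never repeat exactly. We prove that the least cost is asymptotic to $\frac12(2\varepsilon)^{1-d}(\int\sqrt\rho)^2$ as $\varepsilon\to0$. To leading order, no curve can exploit the dependence between successive values, however strong it is. Reversibility cannot be dropped: an arbitrarily small bias in the transition probabilities can reduce the cost by an arbitrarily large factor.

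**Keywords:** adaptive systems, nonlinear parametrization, search curves, lower bounds, reversible Markov chains

## 1. Introduction

When parameters enter a model nonlinearly, gradient adaptation may fail, and the usual remedy is to dominate the uncertainty by extra feedback. Tyukin and van Leeuwen (2004) avoid domination by searching, in the spirit of Pomet (1992). Their estimate advances along a curve that passes near every admissible value, and it stops when the error enters a dead zone. If the parameter changes, the search resumes from where it stopped. Related searches were later used in observers, where simulations showed a strong dependence of the convergence time on the number of nonlinear parameters (Tyukin et al., 2013).

The performance of such a scheme depends on the curve. Tyukin and van Leeuwen proposed two improvements and left both open. The first is to fit the curve to the known distribution of the parameter as a function of time. The second is to let the algorithm tune the curve itself. We study how much these can achieve.

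The closest earlier results come from scheduling and patrolling. Ammar and Wong (1985) showed that a page requested with probability $p_i$ should be broadcast with frequency proportional to $\sqrt{p_i}$. Enright and Frazzoli (2011) obtained the corresponding law for a planar searcher with a small sensing radius. Press (2009) and Snider (2011) found the same rule for independent random trials. In these works a search starts at a moment independent of the schedule, or the trials have no memory. The mean wait is then determined by the gaps between visits.

That reasoning does not apply to adaptation. Each search starts at the previous parameter value, so the designer may place likely successors just ahead of it on the curve. Broadcasting with such dependent requests has been studied for its algorithms and complexity (Bar-Noy et al., 2003; Liberatore, 2004). We know of no earlier determination of the optimal cost for general reversible dependence.

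We show that, for stationary ergodic reversible Markov changes without exact repetitions, such placement gains nothing to leading order as $\varepsilon\to0$. The square-root law holds with the same constant as for independent values. We also give a lower bound for irreversible chains, and examples in which it is sharp up to a logarithmic factor. For a uniform prior and a chain with a transition density, the square-root law holds if and only if the chain is reversible. Finally, for reversible chains with a bounded transition density, retuning the curve between completed arcs cannot beat the law unless it is done at a positive rate per parameter change.

The main step is to recognize that the expected occupation densities of the search are block Gauss–Seidel iterates. The energy identity for that iteration is classical (Varga, 1962). Bookkeeping by the total mass emitted from a site comes from the divisible sandpile (Levine and Peres, 2009). Florescu et al. (2018) used potential arguments to bound the number of moves in a controlled diffusion on a graph.

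We write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms of a vector, and $\mathrm{vol}$ for Lebesgue measure. For functions on a probability space $(E,\pi)$, the symbols $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ denote the $L_q(\pi)$ norm and the inner product. The indicator of an event is $\mathbf 1\{\cdot\}$. Logarithms are natural, $y_+=\max(y,0)$, and $\min\emptyset=\infty$.

Section 2 defines the cost of a curve. Section 3 states the results, and Section 4 describes their limits. The proofs are in the Appendix.

## 2. Problem Formulation and Preliminaries

Let $\Omega=[0,1]^d$ with $d\ge2$. Certainty-equivalence control leads to the error model
$$\dot\psi=e-\varphi(\psi),\qquad e=f(x,\theta)-f(x,\hat\theta),\qquad \theta,\hat\theta\in\Omega .$$
With its derivative filter replaced by the exact derivative, the algorithm of Tyukin and van Leeuwen (2004) is
$$\hat\theta=\eta(\lambda(\hat\theta_0)),\qquad \dot{\hat\theta}_0=\gamma e^2\,\mathbf 1\{|e|>\delta\}. \tag{1}$$
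We use only one feature of (1): the estimate moves forward along a curve chosen in advance. We absorb $\lambda$ into $\eta$.

**Definition 1.** A *search curve* is a path $\eta:[0,\infty)\to\Omega$ parametrized by arc length in the norm $|\cdot|_1$. It may cross or retrace itself, and it need not be periodic.

Arc length is thus the total variation of the estimate, summed over its components.

Let the parameter take successive values $\theta_1,\theta_2,\dots$. We consider the quasi-stationary regime, in which each value lasts long enough to be found to accuracy $\varepsilon$. Put
$$s_0=0,\qquad s_k=\min\{s\ge s_{k-1}:\ |\eta(s)-\theta_k|_\infty\le\varepsilon\}. \tag{2}$$
By induction, (2) has the following *minimality property*. Every nondecreasing sequence $s_k'\ge0$ with $|\eta(s_k')-\theta_k|_\infty\le\varepsilon$ satisfies $s'_k\ge s_k$.

Hence any forward-moving algorithm that finds the first $k$ values travels at least $s_k$, whatever its gain or stopping rule. Conversely, one that halts whenever it is within $\varepsilon$ of the current value travels at most $s_k$.

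**Assumption 1.** The sequence $(\theta_k)$ is stationary and ergodic, and $\theta_1$ has a density $\rho$ on $\Omega$.

**Definition 2.** The normalized cost of a curve and the optimal cost are
$$J_\varepsilon(\eta)=(2\varepsilon)^{d-1}\limsup_{k\to\infty}\frac{s_k}{k},\qquad J^*_\varepsilon=\inf_\eta J_\varepsilon(\eta).$$

By minimality, deleting $\theta_1$ cannot increase the upper limit. Stationarity then makes the upper limit shift invariant, and ergodicity makes it almost surely constant. So $J_\varepsilon(\eta)$ is a number in $[0,\infty]$. The curve in the infimum may depend on $\varepsilon$ and on the entire law of the sequence. In this normalization, one raster scan of $\Omega$ has length $1+o(1)$.

**Assumption 2.** Each $\theta_k$ is a fixed measurable function of $\xi_k$, where $(\xi_k)$ is a stationary ergodic Markov chain on a standard Borel space $E$, with invariant law $\pi$.

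The state $\xi_k$ may be $\theta_k$ itself, or it may include hidden variables. Let $Pv(\xi)=\mathsf E[v(\xi_2)\mid\xi_1=\xi]$, and let $P^*$ be the adjoint operator, which propagates densities with respect to $\pi$. The chain is *reversible* if $P=P^*$. We measure the departure from reversibility by
$$\kappa=\frac12\sup_{0<z<1}\big\|z(P^*-P)(I-zP^*)^{-1}\big\|_{L_1\to L_\infty}\in[0,\infty]. \tag{3}$$

Thus $\kappa=0$ for every reversible chain. If there is a transition density $p$ with respect to $\pi$, then
$$\kappa\le\sup_{\xi,\xi'}|p(\xi,\xi')-p(\xi',\xi)|\ \sum_{k\ge0}\sup_\xi\|P^k(\xi,\cdot)-\pi\|_{\rm TV}.$$
This follows by expanding the inverse in (3), since $P^*-P$ annihilates constants.

Our question is how small $J^*_\varepsilon$ can be, and which features of the sequence determine it.

## 3. Main Results

Define
$$H=\int_\Omega\sqrt{\rho(\theta)}\,d\theta,\qquad H_\varepsilon=\mathsf E\Big[\rho(\theta_2)^{-1/2}\,\mathbf 1\{|\theta_2-\theta_1|_\infty>2\varepsilon\}\Big].$$
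Then $H_\varepsilon\le H\le1$. If $\theta_1\ne\theta_2$ almost surely, then $H_\varepsilon\to H$ as $\varepsilon\to0$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ and every search curve $\eta$,*
$$J_\varepsilon(\eta)\ge\frac{H_\varepsilon^2}{2(1+\kappa)}. \tag{4}$$

For reversible chains this bound needs no mixing rate and no transition density. By conditioning, it also holds for random curves independent of the parameter. The next theorem shows that its constant is optimal.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\Pr(\theta_1=\theta_k)=0$ for every $k\ge2$. Then there are periodic search curves $\eta_\varepsilon$ with $\limsup_{\varepsilon\to0}J_\varepsilon(\eta_\varepsilon)\le H^2/2$. Consequently, if Assumption 2 also holds with a reversible chain, then*
$$\lim_{\varepsilon\to0}J^*_\varepsilon=\frac12\Big(\int_\Omega\sqrt{\rho(\theta)}\,d\theta\Big)^2. \tag{5}$$

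The curves scan each region with frequency nearly proportional to $\sqrt\rho$. For instance, the curve illustrated by Tyukin and van Leeuwen visits the centre of the domain eight times as often as other points. That ratio corresponds to a density 64 times larger at the centre.

The transition law does not appear in (5). Consider the random walk modulo 1 whose steps are uniform on a centred cube of side $\sigma<1$. Each new value lies in a known set of volume $\sigma^d$ around the previous one. Nevertheless, for every fixed $\sigma$, the optimal cost tends to $1/2$. This is half a scan of the whole domain per change, just as for independent uniform values.

We next examine the role of reversibility. For an integer $M\ge3$ and $0<\beta\le1$, define the *biased slab chain* as follows. Cut $\Omega$ into $M$ equal slabs along the first coordinate and number them modulo $M$. Let $X_1$ be uniform on $\{1,\dots,M\}$, and let $(X_k)$ have independent increments $\pm1$ with mean $\beta$. Given this walk, draw the $\theta_k$ independently and uniformly from the slabs $X_k\bmod M$.

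**Theorem 3.**

1. *Let $(\theta_k)$ itself be a stationary ergodic Markov chain with a transition density and with $\rho\equiv1$. If it is reversible, then $J^*_\varepsilon\to1/2$. If it is not, then $\limsup_{\varepsilon\to0}J^*_\varepsilon<1/2$.*
2. *The biased slab chain has $\rho\equiv1$ and $\kappa\le4\beta M$, and*
$$\frac1{2+8\beta M}\le\liminf_{\varepsilon\to0}J^*_\varepsilon\le\limsup_{\varepsilon\to0}J^*_\varepsilon\le\frac{200\log M}{\beta M}. \tag{6}$$

In this family, (4) is sharp up to a factor of order $\log M$. Take $\beta=M^{-1/2}$ and let $M\to\infty$. The ratio of forward to backward transition probabilities tends to one, while the cost tends to zero.

Finally, we allow the curve to be tuned. A *self-tuning search* follows a concatenation of arcs of finite length. When an arc is completed, the next one is chosen as a measurable function of $\xi_1,\dots,\xi_k$, where $\theta_k$ is the value then being sought. Revealing this value to the algorithm only strengthens a lower bound. Define $s_k$ by (2), and let $R_k$ be the index of the arc on which $\theta_k$ is found.

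Suppose that the chain is ergodic and reversible, with transition density $p\le\bar p<\infty$ with respect to $\pi$. Then $P$ is compact and its eigenvalue 1 is simple. So there is $g>0$ such that
$$\langle v,(I-P)v\rangle\ge g\,\|v-\langle v,1\rangle\|_2^2\qquad\text{for all }v\in L_2(\pi). \tag{7}$$
Put $G=(\bar p-1)/g$.

**Theorem 4.** *Let Assumptions 1 and 2 hold with a reversible chain whose transition density is bounded by $\bar p$. There is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, every self-tuning search with $\limsup_k R_k/k\le r$ almost surely satisfies*
$$(2\varepsilon)^{d-1}\liminf_{k\to\infty}\frac{s_k}{k}\ \ge\ \frac{(H_\varepsilon-\sqrt r)_+^2}{2+rG}-2\varepsilon r\qquad\text{almost surely}. \tag{8}$$

For $r=0$ this is again $H_\varepsilon^2/2$. Within this class, improving the leading constant in (5) requires a number of retunings proportional to the number of parameter changes.

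## 4. Conclusion

For stationary ergodic reversible Markov changes without exact repetitions, we have found the leading term of the least length travelled per change. It depends only on the prior density. A fixed curve can exploit a circulation in the parameter dynamics, but to leading order it cannot exploit reversible dependence.

The results concern distance travelled and identification of each value. They do not give the adaptation time, which also depends on the gain and the excitation. We have not determined the exact optimum for irreversible chains. Theorem 4 does not cover algorithms that abandon an arc before completing it.

## 5. Appendix

### Proof of Theorem 1

We first treat a finite sequence of inspections. Let $C_1,\dots,C_n\subset\mathbb R^d$ be Borel sets and let $C_0=\emptyset$. Put
$$j_0=0,\qquad j_k=\min\{j:\ j_{k-1}\le j\le n,\ \theta_k\in C_j\},\qquad V=\sum_{j=1}^n\mathrm{vol}(C_j\setminus C_{j-1}).$$
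Let $K_n$ be the number of $k\ge1$ with $j_k<\infty$.

**Lemma 1.** *Start the chain with $\xi_1$ having a bounded density $m_0$ with respect to $\pi$. For $0<z<1$ and $\mu>0$,*
$$\mathsf E\sum_{k\le K_n}z^{k-1}\Big(2\mu\,\rho(\theta_k)^{-1/2}\mathbf 1\{j_k>j_{k-1}\}-c\Big)\le\mu^2V+c' \tag{9}$$
*in each of the following cases:*

*(i) $m_0=1$, $\kappa<\infty$, $c=2(1+\kappa)$ and $c'=0$;*

*(ii) the chain is reversible and satisfies (7), $c=2$ and $c'=\|m_0-1\|_2^2/(zg)$.*

*Proof of Lemma 1.* Let $A_j\subset E$ be the set of states whose parameter value lies in $C_j$. Define densities $a_j,b_j,m_j$ by requiring, for measurable $B\subset E$,
$$\begin{aligned}
\int_Ba_j\,d\pi&=\sum_{k\ge1}z^{k-1}\Pr(\xi_k\in B,\ j_k=j),\\
\int_Bb_j\,d\pi&=\sum_{k\ge1}z^{k-1}\Pr(\xi_k\in B,\ j_{k-1}<j=j_k),\\
\int_Bm_j\,d\pi&=\sum_{k\ge1}z^{k-1}\Pr(\xi_k\in B,\ j_{k-1}\le j<j_k).
\end{aligned}$$
Thus $a_j$ counts the values found at inspection $j$, $b_j$ counts the first of them, and $m_j$ describes the value still being sought afterwards. For $j=0$ the last formula returns $m_0$.

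All these functions are bounded by $\|m_0\|_\infty/(1-z)$. Also $\|m_j\|_1\le1$, because the events in its definition are disjoint. The definitions give
$$m_j=0\text{ on }A_j,\qquad a_j=0\text{ off }A_j,\qquad 0\le b_j=m_{j-1}\mathbf 1_{A_j}\le a_j. \tag{10}$$

Set $v_0=0$, $v_j=a_1+\dots+a_j$ and $L=I-zP^*$. We have
$$\mathbf 1\{j_{k-1}\le j<j_k\}=\mathbf 1\{j_{k-1}\le j\}-\mathbf 1\{j_k\le j\},$$
and $j_{k-1}$ depends only on $\xi_1,\dots,\xi_{k-1}$. The Markov property therefore yields
$$m_j=m_0+zP^*v_j-v_j=m_0-Lv_j. \tag{11}$$

Let $\mathcal E(v)=\langle v,Lv\rangle$, which is nonnegative because $P^*$ is a contraction. By (10) and (11),
$$\langle a_j,Lv_j\rangle=\langle a_j,m_0\rangle,\qquad \mathcal E(a_j)=\langle a_j,m_{j-1}-m_j\rangle=\langle a_j,b_j\rangle\ge\|b_j\|_2^2.$$
Expanding $\mathcal E(v_{j-1})=\mathcal E(v_j-a_j)$ gives
$$\begin{aligned}\mathcal E(v_j)-\mathcal E(v_{j-1})+\mathcal E(a_j)&=\langle a_j,(L+L^*)v_j\rangle\\&=2\langle a_j,m_0\rangle+z\langle a_j,(P^*-P)v_j\rangle.\end{aligned}$$
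Summing over $j$, we obtain
$$\sum_j\|b_j\|_2^2\le2\langle v_n,m_0\rangle-\mathcal E(v_n)+z\sum_j\langle a_j,(P^*-P)v_j\rangle. \tag{12}$$

In case (i), $v_j=L^{-1}1-L^{-1}m_j$, and $L^{-1}1$ is constant. So (3) gives $\|z(P^*-P)v_j\|_\infty\le2\kappa$.

In case (ii), the last sum in (12) vanishes. With $w=v_n-\langle v_n,1\rangle$, inequality (7) gives
$$2\langle v_n,m_0-1\rangle-\mathcal E(v_n)\le2\langle w,m_0-1\rangle-zg\|w\|_2^2\le c'.$$

In both cases, therefore,
$$\sum_j\|b_j\|_2^2\le c\,\langle v_n,1\rangle+c'=c\,\mathsf E\sum_{k\le K_n}z^{k-1}+c'. \tag{13}$$

Regard $\phi=\rho(\theta)^{-1/2}$ as a function on $E$. By (10), $b_j$ vanishes outside $A_j\setminus A_{j-1}$. Hence
$$2\mu\langle\phi,b_j\rangle\le\|b_j\|_2^2+\mu^2\int_{A_j\setminus A_{j-1}}\phi^2\,d\pi\le\|b_j\|_2^2+\mu^2\,\mathrm{vol}(C_j\setminus C_{j-1}).$$
Summing over $j$ and using (13) gives (9). ∎

We now discretize the curve. Fix $h>0$ and put $\varepsilon'=\varepsilon+h$. Let $C_j$ be the closed cube of side $2\varepsilon'$ centred at $\eta(jh)$. These cubes have three properties.

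- **(a)** $V\le(2\varepsilon')^{d-1}(nh+2\varepsilon')$. Indeed, translating such a cube by $y$ covers new volume at most $(2\varepsilon')^{d-1}|y|_1$.
- **(b)** If $s_k\le nh$, then $K_n\ge k$. Indeed, the indices $\max(1,\lceil s_i/h\rceil)$, $i\le k$, are nondecreasing, and the corresponding cubes contain the $\theta_i$.
- **(c)** If $2\le k\le K_n$ and $|\theta_k-\theta_{k-1}|_\infty>2\varepsilon'$, then $j_k>j_{k-1}$.

We may assume that $\kappa$ and $J_\varepsilon(\eta)$ are finite and that $H_\varepsilon>0$. Since $H_{\varepsilon'}\uparrow H_\varepsilon$ as $h\downarrow0$, we may take $H_{\varepsilon'}>0$. Put $c=2(1+\kappa)$, $\mu=c/H_{\varepsilon'}$, $Z_1=-c$ and
$$Z_k=2\mu\,\rho(\theta_k)^{-1/2}\mathbf 1\{|\theta_k-\theta_{k-1}|_\infty>2\varepsilon'\}-c\qquad(k\ge2).$$
Fix $\alpha>0$, and for $n>\alpha$ take $z=1-\alpha/n$. Lemma 1(i), with (a) and (c), gives
$$\limsup_{n\to\infty}\ \mathsf E\,\frac1n\sum_{k\le K_n}z^{k-1}Z_k\le\mu^2(2\varepsilon')^{d-1}h. \tag{14}$$

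For $k\ge2$ we have $\mathsf EZ_k=c$. By the ergodic theorem, $D_K=\sum_{k\le K}(Z_k-c)$ is $o(K)$ almost surely. Summation by parts then shows that
$$\sup_K\Big|\sum_{k\le K}z^{k-1}(Z_k-c)\Big|\le\sup_Kz^{K-1}|D_K|+(1-z)\sum_{k\ge1}z^{k-1}|D_k|=o(n).$$

Choose a constant $\ell>\limsup s_k/k$. By (b), $\liminf K_n/n\ge h/\ell$ almost surely. Consequently,
$$\liminf_{n\to\infty}\frac1n\sum_{k\le K_n}z^{k-1}Z_k\ge\frac c\alpha\big(1-e^{-\alpha h/\ell}\big).$$
The averages on the left are at least $-c/\alpha$, so Fatou's lemma applies. Comparing with (14) and letting $\alpha\to0$, we get $c/\ell\le\mu^2(2\varepsilon')^{d-1}$. Equivalently,
$$(2\varepsilon')^{d-1}\ell\ge H_{\varepsilon'}^2/c.$$
Letting $h\to0$ and $\ell\downarrow\limsup s_k/k$ proves (4). ∎

### Proof of Theorem 2

A *scan* of an axis-parallel box $Q$ is a raster path that passes within $\varepsilon$ of every point of $Q$. Divide the cross-section of $Q$ into a grid with the fewest equal cells of side at most $2\varepsilon$. Traverse the segments through the cell centres in serpentine order. The length of this path, multiplied by $(2\varepsilon)^{d-1}$, tends to $\mathrm{vol}(Q)$ as $\varepsilon\to0$. A transfer between scans has length at most $d$, which is negligible in this normalization because $d\ge2$.

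**Lemma 2.** *Let Assumption 1 hold, and let $\eta$ be periodic with lap length $\Lambda$. Suppose that, starting at the beginning of a lap, the values $\theta_1,\dots,\theta_K$ can be found in order within $D(\theta_1,\dots,\theta_K)$ laps, where $D$ is bounded and integer valued. Then $J_\varepsilon(\eta)\le(2\varepsilon)^{d-1}\Lambda\,\mathsf ED/K$.*

*Proof of Lemma 2.* Split the sequence into blocks of $K$ values, and begin each block on a new lap. By minimality, $s_{iK}/\Lambda$ is at most the sum of $D$ over the first $i$ blocks. The averages of these stationary terms converge almost surely to a limit with mean $\mathsf ED$. Since $J_\varepsilon(\eta)$ is constant, taking expectations gives the claim. ∎

Fix integers $N,K\ge1$, and partition $\Omega$ into dyadic cubes $Q$ of side $h$. Put
$$p_Q=\int_Q\rho,\qquad H^{(h)}=\sum_Q\sqrt{p_Qh^d},\qquad n_Q=1+\Big\lfloor N\sqrt{p_Q/h^d}\Big\rfloor.$$
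The cube averages of $\rho$ converge to $\rho$ in $L_1$, so their square roots converge in $L_2$. Hence $H^{(h)}\to H$ as $h\to0$. Moreover,
$$\sum_Qn_Qh^d\le1+NH^{(h)},\qquad \sum_Q\frac{p_Q}{n_Q}\le\frac{H^{(h)}}N. \tag{15}$$

Choose independent phases $U_Q$, uniform on $(0,1)$ and independent of the parameter. Give the cube $Q$ the labels $(U_Q+i)/n_Q$ for $i=0,1,2,\dots$. All labels are distinct almost surely. Scan the cubes in increasing order of their labels. This defines a periodic curve, and the labels in $(0,1)$ form its first lap.

Put $t_0=0$, and let $t_k$ be the first label after $t_{k-1}$ of the cube containing $\theta_k$. Then $t_k-t_{k-1}\le1$, and Lemma 2 applies with $D=\lceil t_K\rceil$.

Condition on the parameter sequence. Suppose that the cube $Q$ containing $\theta_k$ contains none of the earlier values. Then $t_{k-1}$ is independent of $U_Q$, so $t_k-t_{k-1}$ is uniform on $(0,1/n_Q)$.

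Let $q_{K,h}$ be the probability that two of $\theta_1,\dots,\theta_K$ lie in the same cube. Averaging over both the sequence and the phases, and using (15), we get
$$\frac{\mathsf E\lceil t_K\rceil}{K}\le\frac{H^{(h)}}{2N}+q_{K,h}+\frac1K.$$
Fix phases with distinct labels for which this inequality holds with the expectation taken over the sequence alone. Lemma 2 and (15) then give
$$\limsup_{\varepsilon\to0}J_\varepsilon(\eta_\varepsilon)\le\big(1+NH^{(h)}\big)\Big(\frac{H^{(h)}}{2N}+q_{K,h}+\frac1K\Big).$$

Since there are no exact repetitions, $q_{K,h}\to0$ as $h\to0$. Let $h\to0$, then $K\to\infty$, and then $N\to\infty$. The right-hand side tends to $H^2/2$, and a diagonal choice gives the required curves. Theorem 1 now yields (5). ∎

### Proof of Theorem 3

*Statement 1.* A transition density excludes exact repetitions, so the reversible case follows from (5). Suppose that the chain is not reversible, and write
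$$F(A,B)=\Pr(\theta_1\in A,\theta_2\in B)-\Pr(\theta_1\in B,\theta_2\in A).$$
The law of $(\theta_1,\theta_2)$ is determined by its values on products of disjoint dyadic cubes. So there are such cubes $A,B$ with $F(A,B)=F_0>0$. Let $C=\Omega\setminus(A\cup B)$. Stationarity gives $F(A,C)=-F_0$ and $F(B,C)=F_0$.

Subdivide $\Omega$ into small dyadic cubes of side $h$. Order them with those in $A$ first, those in $B$ next, and those in $C$ last. One lap scans each cube once in this order.

Let $\chi$ equal $1$, $0$ or $-1$ according as the cube of $\theta_2$ is later than, equal to, or earlier than the cube of $\theta_1$. Pairs lying in different groups contribute $F_0-F_0+F_0=F_0$ to $\mathsf E\chi$. The contribution of pairs within one group changes sign when the order within that group is reversed. We can therefore arrange that $\mathsf E\chi\ge F_0$.

A new lap is needed only when the next cube is not later than the current one. The normalized lap length tends to 1, so the ergodic theorem gives
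$$\limsup_{\varepsilon\to0}J^*_\varepsilon\le\Pr(\chi\le0)=\tfrac12\big(1-\mathsf E\chi+\Pr(\chi=0)\big).$$
Letting $h\to0$ yields the bound $(1-F_0)/2<1/2$.

*Statement 2, lower bound.* The chain is ergodic, has a transition density, and has $\rho\equiv1$. By Theorem 1 it suffices to bound $\kappa$.

Let $\|v\|_1\le1$ and $w=(I-zP^*)^{-1}v$, so that $(1-z)\|w\|_1\le1$. Denote averages over slab $i$ by $v_i$ and $w_i$, and put
$$\Delta_i=z(w_{i+1}-w_i),\qquad y_i=v_i-(1-z)w_i.$$
Then $\sum_i|y_i|\le2M$. On slab $i$ we have $P^*w=\frac{1+\beta}2w_{i-1}+\frac{1-\beta}2w_{i+1}$. The equation for $w$ therefore gives
$$\tfrac{1+\beta}2\,\Delta_{i-1}-\tfrac{1-\beta}2\,\Delta_i=y_i.$$
For either sign, it follows that $(\pm\Delta_{i-1})_+\le(\pm\Delta_i)_+ +2|y_i|$. Since $\sum_i\Delta_i=0$, each of these positive parts vanishes at some index. Going once around the cycle gives $|\Delta_i|\le4M$ for all $i$.

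On slab $i$, $z(P^*-P)w=-\beta(\Delta_{i-1}+\Delta_i)$. Hence $\kappa\le4\beta M$.

*Statement 2, upper bound.* Put $W=6\log M/\beta$. If $W>M$, repeated scanning of $\Omega$ has limiting cost at most 1, which suffices. Assume $W\le M$, and put $K=\lceil M/\beta\rceil$. Then $K\le M^2$.

Call a block of $K$ values *good* if
$$\tfrac12\beta i-W\le X_{k+i}-X_k\le\tfrac32\beta i+W\qquad(1\le k\le k+i\le K). \tag{16}$$
By Hoeffding's inequality, a given pair with $i\ge1$ violates (16) with probability at most
$$2\exp\Big(-\frac{(\beta i/2+W)^2}{2i}\Big)\le2e^{-\beta W}=2M^{-6}.$$
So a block is bad with probability at most $K^2M^{-6}\le1/K$.

One lap consists of passes $t=1,\dots,12K$. Pass $t$ scans the slabs $i\bmod M$ for all integers $i$ in the window
$$[\,\beta t/2-W-1,\ \beta t/2\,].$$
By minimality, we may analyse the following slower rule. Let $k(t)$ be the index of the value sought at the start of pass $t$. The pass finds exactly this value if $X_{k(t)}$ lies in the window, and finds nothing otherwise.

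We claim that in a good block
$$X_{k(t)}\ge\beta t/2-W-1\qquad\text{as long as }k(t)\le K. \tag{17}$$
Argue by induction on $t$. Let $t'\le t$ be the last pass with $X_{k(t')}>\beta t'/2$. It exists because $X_1\ge1$. If $t'=t$, there is nothing to prove. Otherwise pass $t'$ found nothing, and by the induction hypothesis each of the passes $t'+1,\dots,t-1$ found one value. Then (16) gives
$$X_{k(t)}\ge\beta t'/2+\beta(t-t'-1)/2-W,$$
which implies (17).

In a good block, $X_k\le M+\frac32M+W\le\frac72M$ for all $k\le K$. At $t=12K$ the right-hand side of (17) is at least $5M-1$. So a good block is completed within one lap.

Every lap scans every slab, so any block is completed within $K$ laps. Lemma 2 therefore applies with $\mathsf ED\le2$. Each pass scans at most $W+2$ slabs, and $W>6$. Hence
$$\limsup_{\varepsilon\to0}J^*_\varepsilon\le\frac{12K(W+2)}{M}\cdot\frac2K\le\frac{32W}{M}\le\frac{200\log M}{\beta M}.\qquad∎$$

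### Proof of Theorem 4

Choose $\varepsilon_0$ so that $\bar p\int_C\rho\le1/2$ for every cube $C$ of side $6\varepsilon_0$. Call a change *large* if $|\theta_k-\theta_{k-1}|_\infty>3\varepsilon$. For $\varepsilon<\varepsilon_0$, each change is large with conditional probability at least $1/2$, given the past of the chain. Fix $S,\mu>0$ and write
$$Y_k=\rho(\theta_k)^{-1/2}\,\mathbf 1\{|\theta_k-\theta_{k-1}|_\infty>2\varepsilon\}.$$

*Step 1: one fixed arc.* Consider an arc of length $\ell\le S$. Start the chain from a state $\xi_0$, with parameter value $\theta_0$. Let $K$ be the number of values $\theta_1,\theta_2,\dots$ found on the arc. We show that
$$\mathsf E\sum_{k\le K}(2\mu Y_k-2)\le G+\mu^2(2\varepsilon)^{d-1}(\ell+2\varepsilon). \tag{18}$$

Use the cubes from the proof of Theorem 1 with $h=\ell/n\le\varepsilon/4$. Apply Lemma 1(ii) with $m_0=p(\xi_0,\cdot)$, noting that $\|m_0-1\|_2^2\le\bar p-1$. It remains to justify letting $z\to1$ and $n\to\infty$.

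By (b), $K_n\ge K$. Conversely, suppose that $K_n\ge k$ for infinitely many $n$. A limit point of $(j_1h,\dots,j_kh)$ is a nondecreasing sequence of positions on the arc within $\varepsilon$ of $\theta_1,\dots,\theta_k$. So $K\ge k$. Thus $K_n\to K$.

A large change with $2\le k\le K_n$ forces $(j_k-j_{k-1})h>\varepsilon/2$. Let $\bar K$ be the first index by which more than $2S/\varepsilon$ large changes with $k\ge2$ have occurred. Then $K_n\le\bar K$, and the stopping time $\bar K$ has an exponential tail, uniformly in $\xi_0$.

The conditional mean of $\rho(\theta_k)^{-1}$ given the past is at most $\bar p$. By Minkowski's inequality, the variable $\sum_{k\le\bar K}\big(1+\rho(\theta_k)^{-1/2}\big)$ has root mean square at most
$$(1+\sqrt{\bar p})\sum_{k\ge1}\Pr(\bar K\ge k)^{1/2},$$
which is bounded uniformly in $\xi_0$. Dominated convergence in (9), together with (a) and (c), gives (18). The same bound shows that $K$ and the sum in (18) have uniformly bounded second moments.

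*Step 2: concatenation.* Cut every arc of the self-tuning search into pieces of length $S$ and at most one shorter piece. Let $\ell_i$ be the length of piece $i$, and let $\nu_i$ be the index of the value sought when it begins. Then $\nu_i$ is a stopping time. Let $\mathcal F_i$ be the history of the chain up to $\nu_i$.

Both the piece and the place on it where $\theta_{\nu_i}$ is found, if any, are determined by $\mathcal F_i$. Let $T_i$ be the sum of $2\mu Y_k-2$ over the values found on piece $i$, omitting the first. Applying (18) to the rest of the piece, the strong Markov property gives
$$\mathsf E[T_i\mid\mathcal F_i]\le G+\mu^2(2\varepsilon)^{d-1}(\ell_i+2\varepsilon).$$
Each $T_i$ is $\mathcal F_{i+1}$-measurable, and the second moments are uniformly bounded. The strong law for martingale differences yields, almost surely,
$$\sum_{i\le n}T_i\le nG+\mu^2(2\varepsilon)^{d-1}\Big(\sum_{i\le n}\ell_i+2\varepsilon n\Big)+o(n). \tag{19}$$

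Let $n=n(k)$ be the piece on which $\theta_k$ is found. Then $n\to\infty$, and
$$n\le R_k+s_k/S,\qquad \sum_{i\le n}\ell_i\le s_k+S.$$
By the Borel–Cantelli lemma, only $o(n)$ values are found on piece $n$. At most $n$ values were omitted from the sums $T_i$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i\le n}T_i\ge\sum_{l=2}^k(2\mu Y_l-2)-2\mu\Big(n\sum_{l=2}^kY_l^2\Big)^{1/2}-o(n). \tag{20}$$
By the ergodic theorem, the averages of $Y_l$ tend to $H_\varepsilon$, and those of $Y_l^2$ tend to a limit at most 1.

Let $J$ denote the left-hand side of (8), and suppose that it is finite. Divide (19) and (20) by $k$, and pass to the limit along a subsequence attaining $J$. Then let $S\to\infty$ through the integers. Almost surely, for every rational $\mu>0$,
$$2\mu\,(H_\varepsilon-\sqrt r)\le2+rG+\mu^2(J+2\varepsilon r).$$
Optimizing over $\mu$ gives $(H_\varepsilon-\sqrt r)_+^2\le(2+rG)(J+2\varepsilon r)$, which is (8). ∎
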